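\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\def\hl{{\hat\ell}}
\def\hr{{\hat r}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}

\begin{document}

\title{A Short Proof of the Karger--Oh--Shah Error Bound\\ for Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowd of unreliable workers can label data accurately if each question is asked several times and the answers are weighted well. Karger, Oh and Shah gave a linear message-passing algorithm that learns such weights, and proved that its error decays exponentially in the product of the budget per task and the quality of the crowd. Their proof follows the moment generating functions of the messages through a distributional recursion.

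In this paper, we prove their theorem without the recursion. The normalized decision variable telescopes into a sum with one term per worker, and two moments of that term are enough for Bernstein's method. Short cycles in the assignment graph are handled by the birthday bound. The proof covers the full range of parameters and improves the constants in both terms of the original bound.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
On a crowdsourcing platform every answer has a price, and the requester does not know which workers to trust. Karger, Oh and Shah \cite{KOS14} showed that $O((1/q)\log(1/\varepsilon))$ answers per task are enough for error probability $\varepsilon$, where $q$ measures the quality of the crowd, and that this order is optimal for the worst crowd of that quality. The upper bound rests on their main theorem \cite[Theorem~2.1]{KOS14}, an explicit error bound for an iterative algorithm on a random regular assignment. We give a short, self-contained proof of that theorem.

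\medskip\noindent{\bf Setup.}
There are $m$ tasks with unknown labels $t_i\in\{\pm1\}$, and $n$ workers with i.i.d.\ reliabilities $p_j\in[0,1]$. When task $i$ is assigned to worker $j$, the answer $A_{ij}$ equals $t_i$ with probability $p_j$ and $-t_i$ otherwise. Given the reliabilities, the answers are independent. The crowd enters the result through two numbers,
\[
 \mu\equiv\E[2p_j-1],\qquad q\equiv\E[(2p_j-1)^2].
\]

\medskip\noindent{\bf Prior work.}
The model is a special case of that of Dawid and Skene \cite{DS79}. The algorithm and its analysis are due to \cite{KOS11,KOS14}. There the laws of the messages are described by density evolution, and an induction shows that they satisfy a sub-Gaussian bound on an interval that shrinks at each iteration. Khetan and Oh \cite{KO16} use the same induction for tasks of varying difficulty, and Saade et al.\ \cite{SKLZ16} adapt it to clustering. Related recursions give exponential bounds for linear estimators on broadcast trees \cite{PR09} and in block models \cite{CLR16}. We know of no earlier proof of the theorem that avoids this induction.

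Our tools are classical. The normalized sum of signs on a level of a tree is the martingale of Kesten and Stigum \cite{KS66}, whose second moment is a standard tool in reconstruction problems \cite{EKPS00,MP03}; see \cite{Bar26} for a recent use. Kardas, Shneer and Wachtel \cite{KSW26} combine a martingale with Chebyshev's inequality to simplify the analysis of majority on random recursive trees. The use of Bernstein's method for martingales is standard; see Freedman \cite{Fre75}. So is exposing a random graph one edge at a time \cite{RU08}.

\medskip\noindent{\bf Contributions.}
The proof rests on two observations. First, on a tree the decision variable is a positive multiple of the last term of a Kesten--Stigum martingale, whose increments split into one term per worker. Up to a sign and a known scale, each term depends on that worker alone, so the law of a message is never needed. Second, the random graph can be explored in an order that never reaches a task twice. Only workers can then repeat, and that is a birthday problem.

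\section{Main result}

We first recall the algorithm of \cite{KOS14}, then state the guarantee and compare the two proofs.

\subsection{Algorithm}

\noindent{\bf Task allocation.}
Give each task $\ell$ half-edges and each worker $r$ half-edges, where $m\ell=nr$. Match the task half-edges to the worker half-edges uniformly at random, independently of the reliabilities. This is the configuration model. An edge $(i,j)$ assigns task $i$ to worker $j$, and $\partial v$ denotes the neighborhood of a node $v$. The convention used for parallel edges plays no role below.

\medskip\noindent{\bf Inference algorithm.}
Start from messages $y^{(0)}_{j\to i}=Z_{ij}$, which are i.i.d.\ ${\cal N}(1,1)$ and independent of everything else. For $s\ge1$ and each edge $(i,j)$, set
\begin{equation}\label{eq:update}
 x^{(s)}_{i\to j}=\sum_{j'\in\partial i\setminus j}A_{ij'}\,y^{(s-1)}_{j'\to i},
 \qquad
 y^{(s)}_{j\to i}=\sum_{i'\in\partial j\setminus i}A_{i'j}\,x^{(s)}_{i'\to j}.
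\end{equation}
The estimate $\hat t^{(k)}_i$ after $k$ iterations is the sign of the decision variable
\[
 x^{(k)}_i=\sum_{j\in\partial i}A_{ij}\,y^{(k-1)}_{j\to i},
\]
with ties broken arbitrarily.

\subsection{Performance guarantee}

Write $\hl\equiv\ell-1$, $\hr\equiv r-1$ and $D\equiv\hl\hr$, and define
\begin{equation}\label{eq:tau}
 \tau_k^2\equiv\frac{2q}{\mu^2(q^2D)^{k-1}}
 +\Big(\frac43+\frac1{q\hr}\Big)\sum_{d=0}^{k-2}\frac1{(q^2D)^d}.
\end{equation}
The effective variance $\sigma_k^2$ of \cite{KOS14} is the same expression with $3$ in place of $4/3$, so $\tau_k^2\le\sigma_k^2$. The following theorem is proved in Section~\ref{sec:proof}.

\begin{thm}\label{thm:main}
Let $\ell,r>1$, and assign $m$ tasks to $n=m\ell/r$ workers by the configuration model. Suppose that $\mu>0$ and $q^2\hl\hr>1$. Then for every $t\in\{\pm1\}^m$, every $k\ge1$ and every task $i$,
\begin{equation}\label{eq:main}
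 \prob\big(t_i\ne\hat t_i^{(k)}\big)\;\le\; e^{-\ell q/(2\tau_k^2)}+\frac{2\ell r}{m}(\hl\hr)^{2k-2}.
\end{equation}
\end{thm}

Averaging over $i$ and weakening the two constants gives \cite[Theorem~2.1]{KOS14}, under the same hypotheses:
\[
 \frac1m\sum_{i=1}^m\prob\big(t_i\ne\hat t_i^{(k)}\big)\;\le\; e^{-\ell q/(2\sigma_k^2)}+\frac{3\ell r}{m}(\hl\hr)^{2k-2}.
\]
The budget guarantee also follows, with the constant $6$ where \cite[Corollary~2.3]{KOS14} has $32$.

\begin{coro}
Let $\mu>0$, $r\ge1+1/q$, $0<\varepsilon\le1/2$ and $\ell\ge(6/q)\log(2/\varepsilon)$. If $7^{k-1}\ge8q/\mu^2$ and $m\ge4\ell rD^{2k-2}/\varepsilon$, then each task is mislabeled with probability at most $\varepsilon$.
\end{coro}

\begin{proof}
We have $q\hr\ge1$ and $q\hl\ge6\log4-1>7$, so $q^2D>7$. Hence $\tau_k^2\le\frac14+\frac73\cdot\frac76<3$, and each term in \eqref{eq:main} is at most $\varepsilon/2$.
\end{proof}

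\subsection{Discussion}

\noindent{\bf What is kept.}
As in \cite{KOS14}, we reduce to the case where all labels are $+1$, discard neighborhoods that contain a cycle, treat the initial messages by Hoeffding's lemma, and finish with a Chernoff bound. No result of that paper is used.

\medskip\noindent{\bf What is removed.}
The identity \eqref{eq:increment} below replaces the density evolution equations, the induction on moment generating functions, and the solution of the recurrences for their parameters. It also explains the formula \eqref{eq:tau}: each summand is the contribution of one level of the tree. The key estimate \cite[Lemma~3.2]{KOS14} is proved there by two uses of Hoeffding's lemma and a numerical Taylor bound. Its left side turns out to be the moment generating function of $q\hr U_j$, where $U_j$ is the bounded variable in \eqref{eq:U}, so a mean and a second moment can do its job. Finally, one birthday sum replaces the level-by-level estimates for two kinds of collision in \cite[Lemma~3.1]{KOS14}.

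\section{Proof of main results}\label{sec:proof}

\subsection{Proof of the main result in Theorem~\ref{thm:main}}

Replacing every $A_{ij}$ by $t_iA_{ij}$ leaves the worker messages unchanged, and multiplies the messages and the decision variable of task $i$ by $t_i$. We may therefore take all labels to be $+1$. Fix a task $\rho$. An error at $\rho$ requires $x^{(k)}_\rho\le0$.

Let $G_\rho$ be the subgraph induced by the nodes within distance $2k-1$ of $\rho$, where two parallel edges count as a cycle. The next lemma is proved in Section~\ref{sec:tree}.

\begin{lemma}\label{lem:tree}
If $D\ge2$, then $\prob(G_\rho\text{ is not a tree})\le(2\ell r/m)\,D^{2k-2}$.
\end{lemma}

The lemma applies because $D$ is an integer larger than $1/q^2\ge1$. It remains to fix a graph in which $G_\rho$ is a tree, rooted at $\rho$, and to show that $\prob(x_\rho^{(k)}\le0)\le e^{-\ell q/(2\tau_k^2)}$.

\medskip\noindent{\bf One term per worker.}
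For $0\le d\le k-1$, let $L_d$ be the set of workers at distance $2d+1$ from $\rho$, so that $|L_d|=\ell D^d$. Consider $j\in L_d$ with parent task $i$. Let $S_j\in\{\pm1\}$ be the product of the answers along the path from $\rho$ to $i$, with $S_j=1$ if $d=0$, and let
\begin{equation}\label{eq:U}
 U_j\equiv\frac{A_{ij}}{q\hr}\sum_{i'\in\partial j\setminus i}A_{i'j}\quad\text{if }d<k-1,
 \qquad\qquad
 U_j\equiv\frac{A_{ij}Z_{ij}}{\mu}\quad\text{if }d=k-1.
\end{equation}
If $d<k-1$, each child $i'$ of $j$ has $\hl$ children, all with the sign $S_jA_{ij}A_{i'j}$. So the signs of the grandchildren of $j$ add up to $qD\,S_jU_j$. If $d=k-1$, the updates \eqref{eq:update} carry $Z_{ij}$ to the root and multiply it by each answer on the way. So $x^{(k)}_\rho=\mu\sum_{j\in L_{k-1}}S_jU_j$. It follows that the quantities
\[
 M_d\equiv\frac1{(qD)^{d}}\sum_{j\in L_d}S_j\quad(0\le d\le k-1),
 \qquad
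 M_k\equiv\frac{x_\rho^{(k)}}{\mu(qD)^{k-1}}
\]
satisfy $M_0=\ell$ and
\begin{equation}\label{eq:increment}
 M_{d+1}-M_d=\frac1{(qD)^{d}}\sum_{j\in L_d}S_j\,(U_j-1)\qquad(0\le d\le k-1).
\end{equation}

\medskip\noindent{\bf A single worker.}
Put $c\equiv\frac43+\frac1{q\hr}$. Let $c_d\equiv c$ for $d<k-1$ and $c_{k-1}\equiv2q/\mu^2$, so that $\tau_k^2=\sum_{d=0}^{k-1}c_d(q^2D)^{-d}$. With $\lambda\equiv q/\tau_k^2$, we claim that
\begin{equation}\label{eq:single}
 \E\, e^{\theta(U_j-1)}\le e^{c_d\theta^2/(2q)}\qquad\text{for } j\in L_d \text{ and } |\theta|\le\lambda.
\end{equation}

Suppose that $d=k-1$. The answer $A_{ij}$ is a sign with mean $\mu$, so $\E e^{uA_{ij}}\le e^{\mu u+u^2/2}$ for all real $u$. (This is Hoeffding's lemma \cite{Hoe63}: the second derivative of $\log\E e^{uA_{ij}}$ is the variance of a sign, hence at most one.) Thus $\E e^{uA_{ij}Z_{ij}}=e^{u^2/2}\,\E e^{uA_{ij}}\le e^{\mu u+u^2}$, and $u=\theta/\mu$ gives \eqref{eq:single}.

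Suppose that $d<k-1$. The product of two different answers of one worker has mean $\E[(2p_j-1)^2]=q$. Therefore
\[
 \E U_j=1,\qquad
 \E U_j^2=\frac{\hr+\hr(\hr-1)q}{(q\hr)^2}\le\frac{c-1/3}{q},\qquad
 |U_j|\le\frac1q.
\]
In this case $\tau_k^2\ge c_0=c$, so $|\theta U_j|\le1/c<1$. Since $h!\ge2\cdot3^{h-2}$ for $h\ge2$, the exponential series gives Bernstein's bound $e^u\le1+u+u^2/(2(1-|u|/3))$ for $|u|<3$. Hence
\[
 \E\,e^{\theta U_j}\le1+\theta+\frac{\theta^2}{2q}\cdot\frac{c-1/3}{1-1/(3c)}
 =1+\theta+\frac{c\,\theta^2}{2q}\le e^{\theta+c\theta^2/(2q)},
\]
which is \eqref{eq:single}.

\medskip\noindent{\bf Summing over the levels.}
Let ${\cal H}_d$ consist of the answers of the workers in $L_0,\dots,L_{d-1}$. These answers determine $M_0,\dots,M_d$ and the signs $S_j$ for $j\in L_d$. The variables $U_j$, $j\in L_d$, are independent of one another and of ${\cal H}_d$, because each uses only the answers and initial messages of its own worker. Since $qD\ge q^2D>1$, we may apply \eqref{eq:single} with $\theta=-\lambda S_j/(qD)^d$ to each of the $\ell D^d$ terms of \eqref{eq:increment}:
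\[
 \E\big[e^{-\lambda(M_{d+1}-M_d)}\,\big|\,{\cal H}_d\big]\le\exp\Big(\frac{\ell\lambda^2}{2q}\cdot\frac{c_d}{(q^2D)^d}\Big).
\]
The right side is not random, so by the tower property these bounds multiply. Markov's inequality now gives
\[
 \prob\big(x_\rho^{(k)}\le0\big)\le\E\,e^{-\lambda M_k}
 \le\exp\Big(-\lambda\ell+\frac{\ell\lambda^2\tau_k^2}{2q}\Big)=e^{-\ell q/(2\tau_k^2)}.
\]
Together with Lemma~\ref{lem:tree}, this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{sec:tree}

Reveal the matching one pair at a time. Given the past, the partner of a chosen half-edge is uniform among the unmatched half-edges on the other side. To \emph{open} a task is to match all of its remaining half-edges, one after another. First open $\rho$. Then, as long as some worker already reached at depth less than $2k-1$ has an unmatched half-edge, match it and immediately open the task it leads to. Stop and declare failure if a half-edge of the task being opened leads to a worker already reached.

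An opened task has no unmatched half-edges, so a step out of a worker always reaches a new task. Hence, if there is no failure, the process reveals all of $G_\rho$, and $G_\rho$ is a tree.

The number of steps out of tasks is at most $N\equiv\ell(1+D+\dots+D^{k-1})\le2\ell D^{k-1}$. After $a$ such steps without failure, exactly $a$ workers have been reached. The other workers own $(n-a)r$ unmatched half-edges, out of at most $nr$, so the next such step fails with probability at most $a/n$. Using $n=m\ell/r$, we obtain
\[
 \prob(G_\rho\text{ is not a tree})\le\sum_{a=0}^{N-1}\frac an\le\frac{N^2}{2n}\le\frac{2\ell r}{m}\,D^{2k-2}.
\]
This proves the lemma. \qed

\section{Conclusion}

The error bound of Karger, Oh and Shah follows from a telescoping sum, a one-worker estimate and a birthday bound. We close with three limits of this argument.

{\em 1. Lower bounds.} We have treated the performance guarantee. The minimax lower bounds of \cite{KOS14} are separate results with independent proofs, and we do not revisit them.

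{\em 2. The constant.} Of the constant $4/3$ in \eqref{eq:tau}, the second moment of $U_j$ accounts for $1$ and Bernstein's bound for $1/3$. We do not know whether the theorem holds with $1$ in place of $4/3$.

{\em 3. Tasks of unequal difficulty.} We used the independence of different workers' answers. When tasks have random difficulties, as in \cite{KO16}, workers who share a task are correlated, and the decomposition would have to account for the tasks as well.

\end{document}
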